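# A BUNDLE METHOD WITH ADDITIVE ERROR BOUNDS FOR SUMS OF MULTIVALUED MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on a bounded closed convex subset of a Hilbert space, for a sum of $m$ monotone operators composed with known linear maps. Each operator has its own oracle and known regularity constants, and only oracle calls are counted. We describe a deterministic bundle method whose error is bounded by a sum of $m$ terms, each depending on one operator and on the number $N$ of calls allowed to it. Up to an absolute factor, a bounded multivalued operator contributes $M/\sqrt N$, a Lipschitz operator $L/N$, and the gradient of a smooth convex function $\Lambda/N^2$. For deterministic methods in infinite dimension, this sum is the minimax order for every $m$ and every vector of budgets, the worst case being taken over the couplings as well. Bounded operators acting on $n$ variables can be included at the cutting-plane cost $O(n\log(1/\varepsilon))$, up to a logarithmic dependence on $m$. So can operators on $n$ variables that are bounded only near the starting point, provided the oracle separates from the domain the points where it returns no value. The method works in the space of the Fitzpatrick function, where a test that needs no oracle call identifies an operator whose evaluation is certain to make progress.

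**Key words.** variational inequality, multivalued monotone operator, bundle method, barrier function, gap function, oracle complexity

**AMS subject classifications.** 65K15, 90C25, 90C60, 47H05

## 1. Introduction

Let $C$ be a bounded closed convex subset of a real Hilbert space $H$, with $0\in C$, and let $c\in H$. For $i=1,\dots,m$, let $G_i$ be a monotone, possibly multivalued, operator on a Hilbert space $E_i$, and let $B_i:H\to E_i$ be bounded and linear. We scale $B_i$ so that the closure $X_i$ of $B_iC$ lies in the unit ball. Our subject is the problem

$$
(P)\quad\begin{cases}\text{find }x^*\in C\text{ and }w_i^*\in G_i(B_ix^*)\text{ such that}\\ \langle c+\sum_iB_i^*w_i^*,\,x-x^*\rangle\ge0\ \text{ for all }x\in C.\end{cases}
$$

The accuracy of $y\in C$ is measured by the usual dual gap function

$$
\operatorname{gap}(y)=\sup_x\Big\{\langle c,y-x\rangle+\sum_i\ \sup_{w\in G_i(B_ix)}\langle w,B_iy-B_ix\rangle\Big\},\tag{1.1}
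$$

where $x\in C$ and $B_ix\in\operatorname{dom}G_i$ for all $i$. Suppose that $G_i=\partial\varphi_i$, with $\varphi_i$ proper, convex and lower semicontinuous (l.s.c.). The $i$th term may then be replaced by the larger quantity $\varphi_i(B_iy)-\varphi_i(B_ix)$, with $B_ix\in\operatorname{dom}\varphi_i$. We call this the *function form* of the term. Our upper bounds hold for either form.

Salmon, Strodiot and Nguyen [18] consider two terms, a multivalued operator $F$ and a subdifferential $\partial\varphi$. Following Cohen's auxiliary problem principle [2], they evaluate $F$ once per iteration. They then collect subgradients of $\varphi$ until a piecewise linear model is accurate within a prescribed tolerance. A barrier keeps the trial points where subgradients exist. Their convergence theorems require more than monotonicity of $F$, as well as boundedness of $\partial\varphi$ on bounded sets. They give no bound on the number of evaluations, and they ask how the tolerances could be adapted to the progress of the method.

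Treating the terms separately raises a basic question. *Can each operator be evaluated only as often as if it were alone?* We study it for four types of terms. The index $i$ is omitted in their description.

* **Type 1.** $G$ has nonempty values on $X$, and $\|g-g'\|\le M+L\|u-u'\|$ for $u,u'\in X$, $g\in G(u)$, $g'\in G(u')$, where $L+M>0$. At $u\in X$ the oracle returns one element of $G(u)$.
* **Type 2.** $G=\nabla f$, where $f$ is convex on $E$ and $\nabla f$ is $\Lambda$-Lipschitz, $\Lambda>0$. At $u\in E$ the oracle returns $f(u)$ and $\nabla f(u)$. The function form is used in (1.1).
* **Type 3.** $\dim E=n<\infty$, $G$ has nonempty values on $X$, and $G(X)$ has diameter at most $W>0$. The oracle is as for type 1.
* **Type 4.** $\dim E=n<\infty$. On the closed ball of center $0$ and radius $\rho\in(0,1]$, the values of $G$ are nonempty and their union has diameter at most $V$. At $u\in X$ the oracle returns either an element of $G(u)$ or a unit vector $e$ such that $\langle e,u'-u\rangle\le0$ for all $u'\in\operatorname{dom}G$.

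Type 4 covers, in finite dimension, the situation that motivates the barrier of [18]: subgradients may blow up or fail to exist at the boundary.

For a single term, the classical errors after $N$ calls are of order $L/N+M/\sqrt N$ for type 1 and $\Lambda/N^2$ for type 2 [14, 16, 17]. Cutting-plane methods need $O(n\log(1/\varepsilon))$ calls [15, 16, 19]. Bundle methods for one monotone operator appear in [1, 13]. When any of these methods is applied to a sum, it calls all the oracles equally often.

Sliding methods separate some of the counts. Lan [11] treats the sum of a smooth and a nonsmooth convex function. Lan and Ouyang [12] use $O(\sqrt{\Lambda/\varepsilon})$ gradients and $O(\sqrt{\Lambda/\varepsilon}+L/\varepsilon)$ evaluations of a Lipschitz operator. Kovalev and Borodich [10] handle several smooth and Lipschitz terms by recursion, with constants that depend on their number.

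Nesting a first-order or zeroth-order method inside a cutting-plane method multiplies the two costs [8]; see [6] for recent work on saddle problems with a small block of variables. For sums of convex functions of few variables, Dong et al. [3] combine cutting planes with barriers and bound the total number of calls almost linearly in $\sum n_i$; see also [7]. Their method maintains inner and outer approximations of epigraphs, and so relies on function values.

The answer to the question depends on the oracle. One Lipschitz convex function is minimized by a single proximal step with a large parameter, whereas the sum of two can require order $1/\varepsilon$ proximal steps [20].

For the oracles above we obtain a positive answer. Suppose that all terms are of type 1 or 2 and that $G_i$ may be called $N_i\ge1$ times. Our method returns a point $y$ with

$$
\operatorname{gap}(y)=O\bigg(\sum_{\text{type 1}}\Big(\frac{L_i}{N_i}+\frac{M_i}{\sqrt{N_i}}\Big)+\sum_{\text{type 2}}\frac{\Lambda_i}{N_i^2}\bigg),\tag{1.2}
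$$

where the constant is absolute. In infinite dimension no deterministic method has a better order, even when the terms act on independent variables (Theorem 3.6). In this sense, coupled operators are no harder than uncoupled ones. Terms of types 3 and 4 can be added at the cutting-plane rate, up to logarithmic factors in $m$ (Theorem 3.5). The almost linear total bound of [3] also extends to monotone operators, and it comes with a bound for each term (Theorem 3.7).

The difficulty is that a bundle method normally calls an oracle to find out whether its model is accurate, and the call is wasted when it is. We avoid such calls by working with triples $(u_i,w_i,s_i)$, where $s_i$ stands for a value of the Fitzpatrick function [5] of $G_i$. Our auxiliary problem forces $s_i<\langle w_i,u_i\rangle$ for some $i$, and evaluating that operator always excludes the trial triple. For each type we construct a convex penalty which turns this exclusion into a fixed increase of the optimal value, whatever the other terms are. The tolerances are then adjusted during the run by a doubling rule of the multiplicative-weights kind.

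Primal-dual cuts built from points of the graphs are familiar from projective splitting [4], and the two forward steps in Proposition 3.1 are in the spirit of [9]. The query point in Proposition 3.2 comes from Nesterov's accelerated method [17]. Lemma 3.3 is a variant of the estimate behind the method of inscribed ellipsoids [19]. As in [13, 15], the final point is extracted by duality.

Section 2 describes the auxiliary problem and the algorithm, and proves termination under two conditions on the penalties. Section 3 constructs the penalties and derives the upper and lower bounds. The data $C$, $c$, $B_i$ and the constants of each type are assumed known, and the auxiliary convex problems are solved exactly. We write $\psi_Q$ for the indicator function of $Q$ and $t_+=\max\{t,0\}$. From now on, all constants in $O(\cdot)$ are absolute.

## 2. The auxiliary problem

We begin by calling each oracle at $0$. We subtract the answer $g_i^0$ from $G_i$ and add $B_i^*g_i^0$ to $c$. This changes neither $(P)$ nor the gap, so we may assume that $0\in G_i(0)$.

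Put $W_i=L_i+M_i$ for type 1 and $W_i=\Lambda_i$ for type 2. For types 1–3, $G_i$ is then bounded by $W_i$ on $X_i$. For type 4, $W_i\ge V$ is a parameter to be fixed later.

Consider one term. For $\zeta=(u,w,s)\in E\times E\times\mathbb R$, set

$$
\sigma(\zeta)=s-\langle w,u\rangle,\qquad K=\{\zeta:\ u\in X,\ \|w\|\le W,\ 0\le s\le2W\}.
$$

Let $\Gamma$ be the set of triples $(u,w,\langle w,u\rangle)$ with $u\in X$ and $w\in G(u)$. For a term in function form, let $\Gamma$ consist instead of the triples $(u,w,\varphi(u)+\varphi^*(w))$ with $u\in X\cap\operatorname{dom}\varphi$. Here $w$ ranges over $\partial\varphi(X)$ for types 1–3 and over $\operatorname{dom}\varphi^*$ for type 4. In both forms $0\in\Gamma$.

By monotonicity, or by the subgradient and Fenchel inequalities, every $\zeta\in\Gamma$ satisfies $\sigma(\zeta)\ge0$ and

$$
s\ge\langle g,u-p\rangle+\langle w,p\rangle\qquad\text{whenever }g\in G(p).\tag{2.1}
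$$

Taking $p=g=0$ gives $s\ge0$.

For types 1–3 we have $\Gamma\subseteq K$. Only the bound on $s$ in the function form needs comment. If $w\in\partial\varphi(u')$ with $u'\in X$, then

$$
s=\varphi(u)-\varphi(u')+\langle w,u'\rangle\le\varphi(u)-\varphi(0)+W\le2W.
$$

For type 4, the choice $p=\rho w/\|w\|$ in (2.1) gives

$$
s\ge\rho\|w\|-2V\qquad\text{on }\Gamma.\tag{2.2}
$$

The variable of the auxiliary problem is $z=(x,w_1,s_1,\dots,w_m,s_m)$. We write $\zeta_i=(B_ix,w_i,s_i)$ and

$$
Z=\{z:\ x\in C,\ \zeta_i\in K_i\text{ for all }i\},\qquad
\ell(z,y)=\langle c,x-y\rangle+\sum_i\big(s_i-\langle w_i,B_iy\rangle\big).
$$

The set $Z$ is convex and weakly compact, and $\ell$ is affine in each argument. By the definition of $\Gamma_i$ and Fenchel duality,

$$
\operatorname{gap}(y)=\sup\{-\ell(z,y):\ x\in C,\ \zeta_i\in\Gamma_i\text{ for all }i\},\qquad y\in C.\tag{2.3}
$$

The convex function $\chi(z)=\max_{y\in C}\ell(z,y)$ involves only known data, and

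$$
\chi(z)\ge\ell(z,x)=\sum_i\sigma(\zeta_i)\qquad\text{for }z\in Z.\tag{2.4}
$$

A *penalty scheme* for one term has a tolerance $\Delta\in(0,W]$ and a cost $\kappa\ge1$. It maintains an l.s.c. convex function $b:E\times E\times\mathbb R\to[0,+\infty]$, initialized without oracle calls, and satisfies two conditions.

**(C1)** At all times, $b\le1$ on $K\cap\operatorname{conv}\Gamma$.

**(C2)** Let a convex function $\Phi$ with values in $[0,+\infty]$ be given. Suppose that $\tilde\zeta\in K$ minimizes $\Phi+b$, with finite value $v$, and that $\sigma(\tilde\zeta)\le-\Delta$. Then, after at most two oracle calls, the scheme replaces $b$ by a function $b^+$ such that $\Phi+b^+\ge v+1/\kappa$ everywhere.

Assume that for each $i$ and each $\Delta\in(0,W_i]$ we have a scheme of cost $\kappa_i(\Delta)$. The algorithm keeps a current tolerance $\Delta_i$ and a current scheme for each term. A scheme that has been closed keeps its last penalty. We put $\bar\Delta=\sum_i\Delta_i$ and

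$$
\Psi(z)=\sum\Delta\,b(\zeta_i).
$$

This sum runs over all schemes opened so far, each with its own term $i$, tolerance $\Delta$ and penalty $b$.

**Bundle algorithm**

Let $\varepsilon_1,\dots,\varepsilon_m>0$ be given and put $\varepsilon=\sum_i\varepsilon_i$. For each $i$, set $\Delta_i=\varepsilon_i$ and, if $\Delta_i\le W_i$, open a scheme with this tolerance.

*Step 1.* Solve

$$
(AP)\qquad v=\min\{\Psi(z):\ z\in Z,\ \chi(z)\le-\bar\Delta\}.
$$

If $v>2\bar\Delta-\varepsilon$, including the case $v=+\infty$, go to Step 3. Otherwise let $\tilde z$ be a solution.

*Step 2.* Choose $i$ such that $\sigma(\tilde\zeta_i)\le-\Delta_i$, and update its current scheme by (C2). If this scheme has now been updated $\lceil3\kappa_i(\Delta_i)\rceil$ times, close it and double $\Delta_i$. In that case, open a new scheme if the new tolerance is at most $W_i$. Return to Step 1.

*Step 3.* Let $\mathcal S=\{z\in Z:\Psi(z)\le2\bar\Delta-\varepsilon\}$. Return a point $y\in C$ maximizing $\min_{z\in\mathcal S}\ell(z,y)$.

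A finite minimum in $(AP)$ is attained by weak compactness. The index in Step 2 exists by (2.4), and finding it takes no oracle call. Since $\sigma\ge-W_i$ on $K_i$, it satisfies $\Delta_i\le W_i$, so this term has a current scheme.

Condition (C2) is applied as follows. Remove the current penalty of term $i$ from $\Psi$, take the infimum over the feasible points of $(AP)$ with $\zeta_i=\zeta$, and divide by $\Delta_i$. The result is the convex function $\Phi(\zeta)$.

**PROPOSITION 2.1.** *The algorithm stops with $\bar\Delta\le4\varepsilon$. The number of calls to $G_i$, including the initial one, is at most*

$$
1+8\sum_{j\ge0:\ 2^j\varepsilon_i\le\min\{2\varepsilon,W_i\}}\kappa_i(2^j\varepsilon_i).\tag{2.5}
$$

*The returned point satisfies*

$$
\ell(z,y)\ge-4\varepsilon\quad\text{for every }z\in Z\text{ with }\zeta_i\in\operatorname{conv}\Gamma_i\text{ for all }i.\tag{2.6}
$$

*Proof.* Initially $v\ge0$. Doubling a tolerance shrinks the feasible set of $(AP)$, and opening a scheme adds a nonnegative term to $\Psi$. Neither operation decreases $v$.

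By (C2), an update of a scheme with tolerance $\Delta$ and cost $\kappa$ increases $v$ by at least $\Delta/\kappa$. A closed scheme has therefore contributed at least $3\Delta$. The tolerances of the closed schemes of term $i$ add up to $\Delta_i-\varepsilon_i$. Hence, at every passage through Step 1,

$$
v\ge3(\bar\Delta-\varepsilon).
$$

Step 2 is entered only if $v\le2\bar\Delta-\varepsilon$, and thus only if $\bar\Delta\le2\varepsilon$. Each scheme uses at most $2\lceil3\kappa\rceil\le8\kappa$ calls. This proves termination and (2.5). The last execution of Step 2 at most doubles $\bar\Delta$, so finally $\bar\Delta\le4\varepsilon$.

The tolerances of all schemes of term $i$ add up to at most $2\Delta_i-\varepsilon_i$. By (C1), the set $\mathcal S$ contains every point mentioned in (2.6), and in particular $0$. It is convex and weakly compact, and the stopping test shows that $\chi>-\bar\Delta$ on it. The minimax theorem gives

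$$
\max_{y\in C}\min_{z\in\mathcal S}\ell(z,y)=\min_{z\in\mathcal S}\chi(z)\ge-4\varepsilon.\qquad\square
$$

## 3. Complexity of the algorithm

We first give three existence results for penalty schemes, and then combine them with Proposition 2.1.

It is convenient to construct a function $P$ that is bounded by $\beta$ in (C1) and gains $\gamma$ in (C2). The penalty $b=P/\beta$ then has cost $\kappa=\beta/\gamma$. We write $\tilde\zeta=(\tilde u,\tilde w,\tilde s)$, $\delta u=u-\tilde u$ and $\delta w=w-\tilde w$.

We also use the Moreau–Rockafellar sum rule in the following form. Suppose that $\tilde\zeta$ minimizes a sum $\Phi+P$ of convex functions, with finite value $v$, and that $P$ is continuous at $\tilde\zeta$. Then $P$ has an affine minorant $\mathcal L$, exact at $\tilde\zeta$, such that

$$
\Phi+\mathcal L\ge v.\tag{3.1}
$$

**PROPOSITION 3.1.** *For $0<\Delta\le W$, a term of type 1 has a penalty scheme of cost*

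$$
\kappa(\Delta)=16L/\Delta+32M^2/\Delta^2.
$$

*Proof.* Define $a$ by $1/a=2L+4M^2/\Delta$. Then $aL\le1/2$ and $aM^2\le\Delta/4$. Since $\Delta\le W=L+M$ and $2LW+4M^2\ge W^2$, we also have $aW\le1$. Put

$$
P_0(\zeta)=\|u\|^2+a^2\|w\|^2+a\big(-\sigma(\zeta)-\Delta/2\big)_+,\qquad P=P_0+\psi_Q.
$$

Here $Q$ is the intersection of the half-spaces generated so far, all of which will contain $\Gamma$. The function $P_0$ is the maximum of two convex quadratics. On $\Gamma$ we have $\sigma\ge0$, so $P\le2$ on $\operatorname{conv}\Gamma$.

Let $\tilde\zeta$ be as in (C2). Compute

$$
\tilde g\in G(\tilde u),\qquad p=\operatorname{proj}_X\big(\tilde u-a(\tilde g-\tilde w)\big),\qquad g'\in G(p),
$$

and set

$$
r=\tilde u-p,\qquad h=a(g'-\tilde g),\qquad g=\tilde w+(r+h)/a.
$$

The vector $g-g'$ is an outer normal to $X$ at $p$. Hence the inequality in (2.1) holds on $\Gamma$ for the pair $(p,g)$. We add this half-space to $Q$, obtaining $Q^+$. It can be written as

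$$
a\sigma(\zeta)\ge\langle r+h-a\,\delta w,\ r+\delta u\rangle.\tag{3.2}
$$

As $\sigma(\tilde\zeta)<-\Delta/2$, the function $P_0$ is differentiable at $\tilde\zeta$. By (3.1), its tangent $\mathcal L$ satisfies $\Phi+\psi_Q+\mathcal L\ge v$. Moreover,

$$
P_0-\mathcal L=\|\delta u\|^2+a^2\|\delta w\|^2+a\langle\delta w,\delta u\rangle+a(\sigma+\Delta/2)_+.
$$

On $Q^+$ we bound the last term by (3.2). The products $\langle\delta w,\delta u\rangle$ cancel. Minimizing over $\delta u$ and $\delta w$ then gives

$$
\begin{aligned}
P_0-\mathcal L&\ge\frac{a\Delta}2+\langle r+h,r\rangle-\frac14\|r+h\|^2-\frac14\|r\|^2\\
&\ge\frac{a\Delta}2+\frac14\|r\|^2-\frac12\|h\|^2.
\end{aligned}
$$

Finally,

$$
\tfrac12\|h\|^2\le a^2M^2+a^2L^2\|r\|^2\le\tfrac14a\Delta+\tfrac14\|r\|^2.
$$

The gain is thus at least $a\Delta/4$, and $\kappa=8/(a\Delta)\ge8$. $\square$

The accelerated rate is obtained from an inverse barrier applied to models of $f$ and $f^*$.

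**PROPOSITION 3.2.** *For $0<\Delta\le\Lambda$, a term of type 2 has a penalty scheme of cost $\kappa(\Delta)=4\sqrt{\Lambda/\Delta}$.*

*Proof.* Dividing $f,w,s,\Delta$ by $\Lambda$, we may assume that $\Lambda=1$. The proof has three parts.

*1. The penalty.* Let $p_0=0,p_1,\dots$ be the points queried so far, and let $g_j=\nabla f(p_j)$. Define

$$
\begin{aligned}
\theta(u)&=\max_j\{f(p_j)+\langle g_j,u-p_j\rangle\},\\
\eta(w)&=\max_j\{\langle w,p_j\rangle-f(p_j)+\tfrac12\|w-g_j\|^2\}.
\end{aligned}
$$

Convexity gives $\theta\le f$. The quadratic upper bound for $f$ at $p_j$ gives $\eta\le f^*$. Note that $\eta-\frac12\|\cdot\|^2$ is convex. Put

$$
\gamma=2\sqrt\Delta,\qquad s'=s+\Delta/2,\qquad d=s'-\theta(u)-\eta(w),\qquad \pi=(\langle w,u\rangle-s')_+,
$$

and

$$
P(\zeta)=\sup_{k\ge0}\big\{3\|u\|^2+3\|w\|^2+\gamma k+(2k+1)\pi-k^2d\big\},\tag{3.3}
$$

where $k$ is real. The Cauchy–Schwarz inequality gives

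$$
(2k+1)^2\le3(2k^2+1).\tag{3.4}
$$

Hence $3\|u\|^2+(3+k^2/2)\|w\|^2+(2k+1)\langle w,u\rangle$ is convex, and so is each function in (3.3). Thus $P$ is convex, l.s.c. and nonnegative. It is finite exactly where $d>0$, and there

$$
P=3\|u\|^2+3\|w\|^2+\pi+\frac{(\gamma+2\pi)^2}{4d}.\tag{3.5}
$$

On $\Gamma$ we have $\pi=0$ and $d\ge\Delta/2$. Therefore $P\le8$ on $\operatorname{conv}\Gamma$.

*2. The query.* Let $\tilde\zeta$ be as in (C2), and let $k$ attain the supremum in (3.3) at $\tilde\zeta$. Put $A=k^2$ and $a=2k+1$. Near $\tilde\zeta$, the function $P$ is continuous and $\pi$ is smooth. At $\tilde\zeta$, the partial derivatives of (3.5) with respect to $\pi$ and $d$ are $a$ and $-A$. By the chain rule for directional derivatives, the minorant in (3.1) has the form

$$
\begin{aligned}
\mathcal L={}&3\|u\|^2+3\|w\|^2-3\|\delta u\|^2-3\|\delta w\|^2+\gamma k\\
&+a\big(\langle w,\tilde u\rangle+\langle\tilde w,\delta u\rangle-s'\big)+A\big(l(u)+\langle w,\bar p\rangle-\bar f-s'\big).
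\end{aligned}
$$

Here $l$ is an affine minorant of $\theta$, exact at $\tilde u$, and $\langle\cdot,\bar p\rangle-\bar f$ is an affine minorant of $\eta$, exact at $\tilde w$. We call the oracle at

$$
p=(A\bar p+a\tilde u)/(A+a)
$$

and add $p$ to both models. Let $g=\nabla f(p)$ and $l_p=f(p)+\langle g,\cdot-p\rangle$. Strong convexity of the old model $\eta$ gives

$$
\langle g,p\rangle-f(p)=f^*(g)\ge\eta(g)\ge\langle g,\bar p\rangle-\bar f+\tfrac12\|g-\tilde w\|^2.
$$

That is, $\bar f\ge l_p(\bar p)+\frac12\|g-\tilde w\|^2$. By the choice of $p$,

$$
A\bar f+a\,l_p(\tilde u)\ge(A+a)f(p)+\tfrac A2\|g-\tilde w\|^2.\tag{3.6}
$$

*3. The gain.* Use the value $k+1$ in the definition of $P^+$ and drop the term containing $\pi$. Since $(k+1)^2=A+a$,

$$
\begin{aligned}
P^+\ge{}&3\|u\|^2+3\|w\|^2+\gamma(k+1)+A\,l(u)+a\,l_p(u)\\
&+(A+a)\big(\langle w,p\rangle-f(p)+\tfrac12\|w-g\|^2-s'\big).
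\end{aligned}
$$

Subtract $\mathcal L$, and use (3.6) and $A+a\ge1$:

$$
\begin{aligned}
P^+-\mathcal L&\ge\gamma+3\|\delta u\|^2+a\langle g-\tilde w,\delta u\rangle+\tfrac A2\|g-\tilde w\|^2+3\|\delta w\|^2+\tfrac12\|w-g\|^2\\
&\ge\gamma+3\|\delta u\|^2+a\langle g-\tilde w,\delta u\rangle+\tfrac14(2k^2+1)\|g-\tilde w\|^2.
\end{aligned}
$$

By (3.4), the last expression is at least $\gamma$. Hence $\kappa=8/\gamma=4/\sqrt\Delta$. $\square$

For terms of finite dimension we need a geometric lemma.

**LEMMA 3.3.** *Let $\mathcal O,\mathcal O'$ be nondegenerate ellipsoids in a Euclidean space, with centers $\zeta,\zeta'$. If $\zeta\notin\operatorname{int}\mathcal O'$, then $\operatorname{conv}(\mathcal O\cup\mathcal O')$ contains an ellipsoid $\mathcal O''$ centered at $(\zeta+\zeta')/2$ such that*

$$
(\operatorname{vol}\mathcal O'')^2\ge\tfrac{17}{16}\operatorname{vol}\mathcal O\,\operatorname{vol}\mathcal O'.
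$$

*Proof.* Let $\mathbb B$ be the unit ball. After a translation, a simultaneous diagonalization and a rescaling of the axes, we have

$$
\mathcal O=-p+(I+D)\mathbb B,\qquad\mathcal O'=p+(I-D)\mathbb B,
$$

with $D$ diagonal and $\|D\|<1$. The hypothesis says that $\|(I-D)^{-1}p\|\ge1/2$.

Put $\alpha_\pm=\|\xi\pm D\xi\|$. The support function of the convex hull at $\xi$ is

$$
\frac{\alpha_++\alpha_-}2+\Big|\langle p,\xi\rangle-\frac{\alpha_+-\alpha_-}2\Big|\ \ge\ \|\xi\|+\big(|\langle p,\xi\rangle|-\|D\xi\|\big)_+.
$$

In particular, the hull contains $\mathbb B$. If $\|D\|>1/3$, this ball suffices, because $\det(I-D^2)\le8/9$.

Suppose that $\|D\|\le1/3$. For $t,r\ge0$ we have $(t-r)_+^2\ge t^2/2-r^2$. The square of the support function therefore dominates the quadratic form of $I-D^2+\frac12pp^T$. Let $\mathcal O''$ be the ellipsoid whose squared support function is this form. Then

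$$
\frac{(\operatorname{vol}\mathcal O'')^2}{\operatorname{vol}\mathcal O\operatorname{vol}\mathcal O'}=1+\tfrac12\langle p,(I-D^2)^{-1}p\rangle\ge1+\tfrac14\|(I-D)^{-1}p\|^2\ge\tfrac{17}{16}.\qquad\square
$$

**PROPOSITION 3.4.** *For $0<\Delta\le W$, a term of type 3 or 4 has a penalty scheme of cost*

$$
\kappa(\Delta)=17(2n+1)\log\frac{32W}{\rho\Delta},
$$

*where $\rho=1$ for type 3.*

*Proof.* We use the Euclidean norm $|\zeta|^2=\|u\|^2+(\|w\|^2+s^2)/W^2$. Put $t=\Delta/(8W)$ and $\delta=\rho t$.

*1. A deep cut.* Let $\tilde\zeta\in K$ satisfy $\sigma(\tilde\zeta)\le-\Delta$. We show that one oracle call gives a nonconstant affine function $\lambda$ such that

$$
\lambda\le0\ \text{ on }\Gamma,\qquad\lambda(\tilde\zeta)\ge\delta\operatorname{Lip}\lambda.\tag{3.7}
$$

Call the oracle at $p=\tilde u$ for type 3, and at $p=(1-t)\tilde u$ for type 4. If it returns $g\in G(p)$, take

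$$
\lambda(\zeta)=\langle g,u-p\rangle+\langle w,p\rangle-s.
$$

Then $\lambda\le0$ on $\Gamma$ by (2.1), and $\operatorname{Lip}\lambda\le\|g\|+2W$.

For type 3, we have $\lambda(\tilde\zeta)\ge\Delta$ and $\|g\|\le W$, which gives (3.7). For type 4, the triple $(p,g,\langle g,p\rangle)$ belongs to $\Gamma$. Thus $\langle g,p\rangle\ge0$, and (2.2) yields $\langle g,\tilde u\rangle\ge\langle g,p\rangle\ge\rho\|g\|-2W$. Consequently

$$
\lambda(\tilde\zeta)=-\sigma(\tilde\zeta)+t\langle g-\tilde w,\tilde u\rangle\ge t(\rho\|g\|+5W)\ge\delta\operatorname{Lip}\lambda.
$$

If the oracle returns a unit vector $e$, take $\lambda(\zeta)=\langle e,u-p\rangle$. This is nonpositive on $\Gamma$, since the first component of each triple of $\Gamma$ lies in the closure of $\operatorname{dom}G$. From $\rho e\in\operatorname{dom}G$ we get $\langle e,p\rangle\ge\rho$, so $\lambda(\tilde\zeta)\ge t\rho$.

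*2. The penalty.* Let $Q^0$ be the ball $|\zeta|\le4$. Start with $Q=Q^0$, and at each update set

$$
Q^+=Q\cap\{\zeta:\lambda(\zeta)\le\lambda(\tilde\zeta)\}.
$$

Let $\nu_Q(\zeta)$ be the largest volume of an ellipsoid centered at $\zeta$ and contained in $Q$. Define

$$
P(\zeta)=\log\big(\operatorname{vol}Q^0/\nu_Q(\zeta)\big)
$$

on $\operatorname{int}Q$, and $P=+\infty$ elsewhere.

The pairs $(\zeta,U)$, with $U$ symmetric positive semidefinite and $\zeta+U\mathbb B\subseteq Q$, form a compact convex set. Since $-\log\det$ is convex and l.s.c., so is $P$. Clearly $P\ge0$.

On $K$ we have $|\zeta|\le\sqrt6$. By (3.7), the set $Q$ always contains the ball of radius $\delta$ around each point of $K\cap\operatorname{conv}\Gamma$. At such points, $P\le(2n+1)\log(4/\delta)$.

*3. The gain.* We have $\tilde\zeta\notin\operatorname{int}Q^+$. Let $\zeta\in\operatorname{int}Q^+$ and $\bar\zeta=(\tilde\zeta+\zeta)/2$. Lemma 3.3 gives

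$$
P(\tilde\zeta)+P^+(\zeta)\ge2P(\bar\zeta)+\log\tfrac{17}{16}.
$$

Add the convexity inequality for $\Phi$ and use $(\Phi+P)(\bar\zeta)\ge v$. We obtain $(\Phi+P^+)(\zeta)\ge v+\log\frac{17}{16}\ge v+\frac1{17}$. $\square$

We can now prove the main result. When terms of type 4 are present, we take common values of $\rho$ and $V$ for them. We also increase $V$, if necessary, so that

$$
V\ge4\varepsilon\qquad\text{and}\qquad|\langle c,x\rangle|\le V\ \text{ on }C,\tag{3.8}
$$

where $c$ is the vector obtained after the initial calls.

**THEOREM 3.5.** *Suppose that each term of $(P)$ is of one of the types 1–4. Let $\varepsilon_1,\dots,\varepsilon_m>0$ and $\varepsilon=\sum_i\varepsilon_i$. The bundle algorithm yields a point of $C$ whose gap is at most $5\varepsilon$, and at most $4\varepsilon$ if there is no term of type 4. Simultaneously for all $i$, the number of calls to $G_i$ after the initial one is*

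$$
\begin{array}{ll}
O\big(L_i/\varepsilon_i+M_i^2/\varepsilon_i^2\big)&\text{for type 1},\\[3pt]
O\big(\sqrt{\Lambda_i/\varepsilon_i}\,\big)&\text{for type 2},\\[3pt]
O\big(n_i\log(2\varepsilon/\varepsilon_i)\,\log(2+W_i/\varepsilon_i)\big)&\text{for type 3},\\[3pt]
O\big(n_i\log(2\varepsilon/\varepsilon_i)\,\log(V/(\rho\varepsilon_i))\big)&\text{for type 4, with }V\text{ as in (3.8)}.
\end{array}
$$

*Proof.* For terms of type 4, take $W_i=W=4V^2/(\rho\varepsilon)$. Insert the costs from Propositions 3.1, 3.2 and 3.4 into (2.5). For types 1 and 2 the sums are geometric. For types 3 and 4 there are at most $2+\log_2(\varepsilon/\varepsilon_i)$ summands, of which the first is the largest. This proves the bounds on the calls.

If there is no term of type 4, then $\Gamma_i\subseteq K_i$ for all $i$. In this case (2.3) and (2.6) give $\operatorname{gap}(y)\le4\varepsilon$.

Otherwise put $\tau=\varepsilon/V=4V/(\rho W)$. We show that $(1-\tau)y\in C$ has gap at most $5\varepsilon$. Let $z$ be any point in the supremum (2.3), and let $S$ be the sum of its $s_i$ over the terms of type 4. Set $\alpha=\min\{1,\rho W/(2S)\}$, with $\alpha=1$ if $S=0$. For a term of type 4, (2.2) gives

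$$
\alpha\|w_i\|\le(\alpha S+2V)/\rho\le W,\qquad0\le\alpha s_i\le W.
$$

Since $0\in C$ and $0\in\Gamma_i$ for every $i$, inequality (2.6) applies to $\alpha z$.

If $\alpha=1$, it gives $\ell(z,y)\ge-4\varepsilon$. If $\alpha<1$, we use $\ell(0,y)\le V$ to obtain $\alpha\ell(z,y)\ge-4\varepsilon-V\ge-2V$, that is, $\ell(z,y)\ge-\tau S$. In both cases

$$
\ell(z,y)\ge-4\varepsilon-\tau S.
$$

All the $s_i$ are nonnegative, so $\ell(z,0)\ge S-V$. Hence

$$
\ell(z,(1-\tau)y)=(1-\tau)\ell(z,y)+\tau\ell(z,0)\ge-4\varepsilon-\tau V=-5\varepsilon.\qquad\square
$$

Two particular cases deserve separate statements. The first determines the order of the minimax error for every vector of budgets. Its lower bound uses the classical resisting oracles [16, 17].

**THEOREM 3.6.** *Suppose that all terms are of type 1 or 2, and let integers $N_1,\dots,N_m\ge1$ be given. Put $R_i=L_i/N_i+M_i/\sqrt{N_i}$ for type 1 and $R_i=\Lambda_i/N_i^2$ for type 2.*

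*(a) For any $C$, $c$ and $B_i$, the bundle algorithm with suitable $\varepsilon_i$ calls each $G_i$ at most $N_i$ times and returns $y$ with $\operatorname{gap}(y)=O(\sum_iR_i)$.*

*(b) Let the $E_i$ be infinite dimensional. Let $C$ be the product of their unit balls, let the $B_i$ be the coordinate projections, and let $c=0$. For every deterministic method that calls each $G_i$ at most $N_i$ times, there are operators and oracles with the given constants for which its output has gap at least $\frac1{32}\sum_iR_i$.*

*Proof.* (a) Take $\varepsilon_i=c_0R_i$, where $c_0>1$ is an absolute constant. If $N_i=1$, then $\varepsilon_i>W_i$ and only the initial call is made. If $N_i\ge2$, Theorem 3.5 bounds the number of calls by $1+O(N_i/\sqrt{c_0})$. This is at most $N_i$ when $c_0$ is large enough. The gap is at most $4c_0\sum_iR_i$.

(b) Here the gap is the sum of the gaps of the $m$ components, and we answer the queries to each component independently. Fix one component and put $k=N+1$. Adding dummy queries if necessary, we regard this component $y$ of the output as query number $k$.

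Choose orthonormal vectors $e_1,e_2,\dots$ successively, with $e_j$ orthogonal to the first $\min\{j,k\}$ queries. Write $u_j=\langle e_j,u\rangle$. In each example below, the answer to query $t\le N$ depends only on $e_1,\dots,e_t$, so the construction is consistent. Also, $y_j=0$ for $j\ge k$.

*Bounded operator.* Let $G$ be the subdifferential of $\frac M2\max_{j\le k}u_j$. The oracle returns $\frac M2e_j$ for the smallest maximizing index $j$. At $u=-k^{-1/2}\sum_{j\le k}e_j$ we have $\frac M2e_k\in G(u)$. The gap is therefore at least $M/(2\sqrt k)$.

*Lipschitz operator.* Define a skew operator $J$ of norm at most $2$ by $Je_j=e_{j+1}-e_{j-1}$, where $e_0=0$, and by $J=0$ on the orthogonal complement of the $e_j$. Let

$$
G(u)=\tfrac L2(Ju-\alpha e_1),\qquad\alpha=(2k)^{-1/2}.
$$

At the unit vector $u=\alpha\sum_{j\le2k}(-1)^{j+1}e_j$ we have $G(u)=\frac L2\alpha(e_{2k}-e_{2k+1})$. Hence $\langle G(u),y-u\rangle=L/(4k)$.

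*Smooth function.* Let

$$
f(u)=\frac\Lambda8\Big[(u_1-k^{-1/2})^2+\sum_{j<k}(u_{j+1}-u_j)^2\Big].
$$

Its gradient is $\Lambda$-Lipschitz, and $f$ vanishes at the unit vector $k^{-1/2}\sum_{j\le k}e_j$. Since $y_k=0$, the Cauchy–Schwarz inequality gives $f(y)\ge\Lambda/(8k^2)$.

For type 1 we use whichever of the first two examples gives the larger bound, and for type 2 we use the third. As $k\le2N$, component $i$ contributes at least $R_i/32$. $\square$

**THEOREM 3.7.** *Suppose that all terms are of type 3, with $W_i\le W$. Let $n=\sum_in_i$ and $0<\varepsilon\le W$. With $\varepsilon_i=\varepsilon n_i/n$, the bundle algorithm returns a point with gap at most $4\varepsilon$ after*

$$
O\big(n\log(2nW/\varepsilon)\big)
$$

*oracle calls in total. In the same run, each $G_i$ is called $O\big(n_i\log(2n/n_i)\log(2nW/\varepsilon)\big)$ times.*

*Proof.* The gap and the individual bounds follow from Theorem 3.5. Each scheme of term $i$ makes $O(n_i\log(2nW/\varepsilon))$ calls. If the final tolerance is $\Delta_i=2^j\varepsilon_i$, this term has had at most $j+1\le\Delta_i/\varepsilon_i$ schemes. By Proposition 2.1,

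$$
\sum_in_i\Delta_i/\varepsilon_i=n\bar\Delta/\varepsilon\le4n.\qquad\square
$$

**Remark.** Consider the problem of [18] in $\mathbb R^n$, with $0\in\operatorname{int}C$ and $C$ contained in the ball of radius $D$ about $0$. Let $F$ be monotone and bounded by $M$ on $C$. Let $\varphi$ be convex, l.s.c. and finite on $C$, with subgradients available only in $\operatorname{int}C$. After scaling, $F$ is of type 1. The operator $\partial(\varphi+\psi_C)$ is of type 4, since an outer normal can be returned at boundary points. Theorem 3.5 with $\varepsilon_1=\varepsilon_2$ gives $y\in C$ such that

$$
\langle r,y-x\rangle+\varphi(y)-\varphi(x)\le5\varepsilon\qquad\text{for all }x\in C,\ r\in F(x).
$$

The whole run uses $O(1+M^2D^2/\varepsilon^2)$ evaluations of $F$ and $O(n\log(V/(\rho\varepsilon)))$ subgradients of $\varphi$. It needs neither paramonotonicity of $F$, nor boundedness of $\partial\varphi$ near the boundary, nor values of $\varphi$.

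To conclude, the tolerances $\Delta_i$ are determined by the progress of the method, as requested in [18], though for a different auxiliary problem. Our bounds concern oracle calls only, and we have not estimated the arithmetic cost of solving $(AP)$. The factor $\log(2\varepsilon/\varepsilon_i)$ for types 3 and 4 equals $\log(2m)$ when the $\varepsilon_i$ are equal. We do not know whether it can be removed.

## REFERENCES

[1] R.S. BURACHIK, C. SAGASTIZÁBAL AND B.F. SVAITER, *Bundle methods for maximal monotone operators*, in: Ill-posed Variational Problems and Regularization Techniques, Lecture Notes in Economics and Mathematical Systems, Vol. 477, Springer, Berlin, 1999, pp. 49–64.

[2] G. COHEN, *Auxiliary problem principle extended to variational inequalities*, J. Optim. Theory Appl., 59 (1988), pp. 325–333.

[3] S. DONG, H. JIANG, Y.T. LEE, S. PADMANABHAN AND G. YE, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

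[4] J. ECKSTEIN AND B.F. SVAITER, *General projective splitting methods for sums of maximal monotone operators*, SIAM J. Control Optim., 48 (2009), pp. 787–811.

[5] S. FITZPATRICK, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), pp. 59–65.

[6] I. FOMIN AND A.V. GASNIKOV, *Saddle-point problems with a low-dimensional block do not need accurate inner solves*, arXiv:2609.32441, 2026.

[7] M. GHADIRI, Y.T. LEE, S. PADMANABHAN, W. SWARTWORTH, D. WOODRUFF AND G. YE, *Improving the bit complexity of communication for distributed convex optimization*, in: Proc. 56th ACM Symposium on Theory of Computing, 2024.

[8] E. GLADIN, A. SADIEV, A. GASNIKOV, P. DVURECHENSKY, A. BEZNOSIKOV AND M. ALKOUSA, *Solving smooth min-min and min-max problems by mixed oracle algorithms*, arXiv:2103.00434, 2021.

[9] P.R. JOHNSTONE AND J. ECKSTEIN, *Projective splitting with forward steps*, Math. Program., 191 (2022), pp. 631–670.

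[10] D. KOVALEV AND E. BORODICH, *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms*, preprint, 2024.

[11] G. LAN, *Gradient sliding for composite optimization*, Math. Program., 159 (2016), pp. 201–235.

[12] G. LAN AND Y. OUYANG, *Mirror-prox sliding methods for solving a class of monotone variational inequalities*, arXiv:2111.00996, 2021.

[13] C. LEMARÉCHAL, A. NEMIROVSKII AND YU. NESTEROV, *New variants of bundle methods*, Math. Program., 69 (1995), pp. 111–147.

[14] A. NEMIROVSKI, *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., 15 (2004), pp. 229–251.

[15] A. NEMIROVSKI, S. ONN AND U.G. ROTHBLUM, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52–78.

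[16] A.S. NEMIROVSKY AND D.B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] YU. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[18] G. SALMON, J.J. STRODIOT AND V.H. NGUYEN, *A bundle method to solve multivalued variational inequalities*, manuscript, Facultés Universitaires Notre Dame de la Paix, Namur.

[19] S.P. TARASOV, L.G. KHACHIYAN AND I.I. ERLIKH, *The method of inscribed ellipsoids*, Soviet Math. Dokl., 37 (1988), pp. 226–230.

[20] B. WOODWORTH AND N. SREBRO, *Tight complexity bounds for optimizing composite objectives*, in: Advances in Neural Information Processing Systems 29, 2016.
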